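\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\tr}{^{\rm tr}}

\begin{document}

\title{A two-cell proof of the finite cell condition number bound\\ for shape-regular cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Finite cell systems can become ill-conditioned when the physical domain fills only a small fraction $\eta$ of a cell. For Poisson's equation in $d\geq2$ dimensions, with a uniform mesh, a tensor-product basis of degree $p$ and locally stabilized Nitsche conditions, de Prenter, Verhoosel, van Zwieten and van Brummelen derived the bound $\kappa_2\geq c\,\eta^{-(2p+1-2/d)}$. We give a short, self-contained proof. The coefficients of one monomial are copied from the smallest trimmed cell to the largest, so that their norm cancels and neither extreme eigenvalue has to be estimated. The hypotheses are those on which the original derivation rests: the trimmed cells are shape regular with boundaries of controlled size, the approximation space contains the monomial cut off outside the smallest cell, and some cell has a volume fraction of order one. We derive the second hypothesis from the face condition of the original paper together with a local connectedness condition. An example shows that the face condition cannot replace it.
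\end{abstract}

\section{Introduction}

The Finite Cell Method (FCM, \cite{Parvizian,Schillinger}) solves boundary value problems on a structured mesh that need not follow the boundary of the domain. It can be combined with $p$-FEM or spline bases, and Dirichlet data are usually enforced by Nitsche's method \cite{Nitsche}. The price of this freedom is that the part of a cell inside the domain can be arbitrarily small.

The effect of such cells on the system matrix $\A$ was quantified by de Prenter, Verhoosel, van Zwieten and van Brummelen \cite[Eq.~(3.30)]{dP17}. For the locally stabilized Poisson problem on a uniform mesh, and under assumptions on the trimmed cells that are recalled in Section~\ref{sec:bound}, they obtained
\begin{equation}\label{eq:main}
\kappa_2(\A)\geq c\,\eta^{-(2p+1-2/d)}.
\end{equation}
Here $\eta$ is the smallest volume fraction, $p$ the degree and $d$ the dimension. The arguments for this estimate that we know of fall into three groups:
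\begin{itemize}
\item \emph{Separate bounds on $\|\A\|_2$ and $\|\A^{-1}\|_2$:} In \cite{dP17}, the first bound is imported from the spectral theory of fitted finite elements and is accompanied by matrix estimates for the boundary terms. The second uses a monomial on the smallest cell. Its coefficient vector is taken to be of order one, the penalty is bounded by a quoted inverse trace inequality, and the three parts of the bilinear form are estimated in turn. The argument is summarized in \cite{dP19}.
\item \emph{Model configurations:} The review \cite{Review} derives the rate for an exemplary two-dimensional cut.
\item \emph{Single basis functions:} For splines, the rate can be read off from the energy of the smoothest basis function at the cut, as noted in \cite[Sec.~3]{Voet}. Rayleigh quotients of single B-splines are studied systematically in \cite{Bioli}, where the role of the trimmed support, rather than the trimmed cell, is stressed.
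\end{itemize}

In this note we keep the monomial of \cite{dP17}, but compare it with its own translate on the largest trimmed cell. The two functions are built from the same coefficients, so the condition number is at least the ratio of their energies. This ratio follows from the homogeneity of the monomial. No spectral theory of finite elements, no estimate of a coefficient vector and no matrix estimate for the boundary terms is needed, and the mesh size drops out. The remaining tools are Young's inequality and one norm equivalence for polynomials, which we prove and which also bounds the penalty. The comparison extends the familiar fact that the condition number of a positive definite matrix is at least the ratio of any two diagonal entries. We have not found it in the works above.

Two hypotheses deserve mention at the outset. First, \cite{dP17} tacitly requires a cell with a volume fraction of order one. We make this explicit by proving \eqref{eq:main} with $\eta/\eta_{\max}$ in place of $\eta$, where $\eta_{\max}$ is the largest volume fraction. Second, \cite{dP17} imposes a condition on the faces of the smallest cell, and infers without proof that the cut-off monomial belongs to the approximation space. This inference can fail, and \eqref{eq:main} can fail with it. We therefore assume the inferred property, which is all that \cite{dP17} uses of the face condition, and prove a geometric criterion for it. The result thus covers every configuration in which the original derivation is valid.

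Section~\ref{sec:fcm} sets up the discretization. Section~\ref{sec:analysis} contains the proof and two test cases, the second of which is the counterexample just mentioned. Section~\ref{sec:conclusion} concludes, and the geometric criterion is proved in Appendix~\ref{app:support}.

\section{The finite cell method}\label{sec:fcm}

\subsection{Model problem and discretization}\label{sec:setting}

Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $n$. We consider Poisson's equation with Dirichlet data on $\Gamma^D\subset\Gamma$ and Neumann data on the rest of $\Gamma$.

The domain is covered by a uniform mesh of open cubes $\Omega_i$ of side $h$. Only cells for which the trimmed cell $\Omega_i\tr=\Omega_i\cap\Omega$ is nonempty are retained, and we write
\begin{equation}
r_i=|\Omega_i\tr|^{1/d},\qquad \eta_i=(r_i/h)^d
\end{equation}
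for their length scales and volume fractions. Up to a null set, $\Gamma$ is divided into the pieces $\Gamma_i\subset\overline{\Omega_i\tr}$ that lie in the individual cells. A part of $\Gamma$ within a mesh face is assigned to the cell on its inner side. We set $\Gamma_i^D=\Gamma_i\cap\Gamma^D$.

Let $\mathcal{Q}_p$ denote the polynomials of degree at most $p\geq1$ in each variable. The approximation space $\mathcal{V}_h\subset H^1(\Omega)$ has a basis $\bPhi$ of piecewise polynomials with two properties:
\begin{itemize}
\item The basis functions that do not vanish identically on a cell form a basis of $\mathcal{Q}_p$ there.
\item The basis is \emph{translation invariant}: the local bases on any two cells are translates of each other.
\end{itemize}
Uniform B-splines, Lagrange bases and spectral bases are of this type. Open knot vectors, which lack the second property, are treated at the end of Section~\ref{sec:bound}.

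The system matrix is the symmetric matrix $\A$ for which $\y^T\A\y=\F(v_h)$ whenever $v_h=\bPhi^T\y$. Here $\F=\sum_i\F_i$ is the quadratic form of Nitsche's method, with $\F_i=\F_i^1+\F_i^2+\F_i^3$ and
\begin{equation}
\F_i^1(v_h)=\int_{\Omega_i\tr}|\nabla v_h|^2\,{\rm d}V,\quad
\F_i^2(v_h)=-2\int_{\Gamma_i^D}v_h\,\partial_nv_h\,{\rm d}S,\quad
\F_i^3(v_h)=\beta_i\int_{\Gamma_i^D}v_h^2\,{\rm d}S.
\end{equation}
The stabilization is local. That is, $\beta_i=\theta C_i$ for a fixed $\theta>1$ (in \cite{dP17}, $\theta=2$), where $C_i\geq0$ is the smallest constant such that
\begin{equation}\label{eq:Ci}
\|\partial_nq\|_{L^2(\Gamma_i^D)}^2\leq C_i\,\F_i^1(q)\qquad\forall q\in\mathcal{Q}_p.
\end{equation}

\subsection{Cell-wise bounds on the quadratic form}

As in the usual coercivity argument \cite{Embar,dP17}, the Cauchy--Schwarz inequality, \eqref{eq:Ci} and Young's inequality give
\[
|\F_i^2|\leq2\big(\theta^{-1}\F_i^1\F_i^3\big)^{1/2}\leq\theta^{-1}\F_i^1+\F_i^3 .
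\]
Hence
\begin{equation}\label{eq:sandwich}
(1-\theta^{-1})\,\F_i^1\;\leq\;\F_i\;\leq\;2\,(\F_i^1+\F_i^3).
\end{equation}
In particular, every $\F_i$ is nonnegative and $\A$ is positive semidefinite. If $\A$ is singular, then $\kappa_2(\A)=\infty$ and there is nothing to prove. We therefore assume that $\kappa_2(\A)=\lambda_{\max}/\lambda_{\min}$ is finite.

\section{Condition number analysis}\label{sec:analysis}

\subsection{Copying coefficients between cells}\label{sec:copy}

Let $v_h=\bPhi^T\y$ coincide with the polynomial $q$ on $\Omega_i\tr$, and let $\Omega_k=\Omega_i+t$ be any retained cell. Define a vector $\z$ as follows. Each function of the local basis on $\Omega_k$ receives the coefficient that its counterpart on $\Omega_i$ has in $\y$. All other coefficients are zero.

Then $\|\z\|_2\leq\|\y\|_2$, and $\bPhi^T\z$ coincides with $q(\cdot-t)$ on $\Omega_k\tr$. Since all cells contribute nonnegatively to $\F$,
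\begin{equation}\label{eq:copy}
\F_k\big(q(\cdot-t)\big)\;\leq\;\z^T\A\z\;\leq\;\lambda_{\max}\|\y\|_2^2\;\leq\;\kappa_2(\A)\,\y^T\A\y\;=\;\kappa_2(\A)\,\F(v_h).
\end{equation}
The coefficients appear on neither end of this chain.

\subsection{Condition numbers for shape-regular cuts}\label{sec:bound}

Let $s$ and $k$ index cells with the smallest and the largest volume fraction, $\eta=\eta_s$ and $\eta_{\max}=\eta_k$, and let
\[
m(x)=(x_1\cdots x_d)^p .
\]
We assume that there are constants $C_R$, $C_\Gamma$ and closed axis-parallel cubes $B_s$, $B_k$ such that:
\begin{enumerate}
\item For some $\hat x\in B_s$, the function $v_h$ that equals $m(x-\hat x)$ on $\Omega_s\tr$ and zero in the rest of $\Omega$ belongs to $\mathcal{V}_h$.
\item For $i\in\{s,k\}$, the cube $B_i$ contains $\Omega_i\tr$ and has half-width $C_Rr_i$.
\item The boundary in the smallest cell satisfies $|\Gamma_s|\leq C_\Gamma r_s^{d-1}$.
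\end{enumerate}
Assumptions 2 and 3 follow from the second and third assumptions of \cite{dP17}, which are imposed on all cells and use balls instead of cubes. Assumption 1 is the property \cite[Eq.~(3.23)]{dP17} that is inferred there from the face condition; see Appendix~\ref{app:support}.

\paragraph{A norm equivalence.}
There is a constant $\Lambda=\Lambda(p,d,C_R)$ such that, for $i\in\{s,k\}$,
\begin{equation}\label{eq:remez}
r_i^d\,\max_{B_i}|\nabla q|^2\leq\Lambda\,\F_i^1(q)\qquad\forall q\in\mathcal{Q}_p.
\end{equation}
This is a weak form of the Remez inequality \cite{BG}, and a standard compactness argument proves it (compare \cite[Sec.~4.1]{BB}). After a translation and a dilation, $r_i=1$ and $B_i=B=[-C_R,C_R]^d$. Equip the finite-dimensional space $\nabla\mathcal{Q}_p$ with the norm $\max_B|g|$, and put
\[
\mu(g)=\inf\big\{\|g\|_{L^2(E)}:\ E\subset B\mbox{ measurable},\ |E|=1\big\}.
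\]
As an infimum of $1$-Lipschitz functions, $\mu$ is continuous. A nonzero polynomial $g$ vanishes only on a null set. There is thus a $\delta>0$ with $|\{x\in B:|g(x)|<\delta\}|\leq\frac12$, which gives $\mu(g)^2\geq\delta^2/2>0$. Consequently $\mu$ has a positive minimum $\Lambda^{-1/2}$ on the unit sphere, and \eqref{eq:remez} follows by taking $E=\Omega_i\tr$.

Since $\Gamma_s\subset B_s$, assumption 3 and \eqref{eq:remez} yield
$\|\partial_nq\|_{L^2(\Gamma_s^D)}^2\leq|\Gamma_s|\max_{B_s}|\nabla q|^2\leq C_\Gamma\Lambda r_s^{-1}\F_s^1(q)$. By the definition of $C_s$,
\begin{equation}\label{eq:beta}
\beta_s\leq\theta\Lambda C_\Gamma\,r_s^{-1}.
\end{equation}

\paragraph{The two energies.}
Both $|m|$ and $|\nabla m|$ are nondecreasing in each $|x_j|$. At a point where all $|x_j|$ equal $\rho$,
\[
m^2=\rho^{2pd},\qquad|\nabla m|^2=dp^2\rho^{2pd-2}.
\]
On $B_s$ we have $|x_j-\hat x_j|\leq2C_Rr_s$ for all $j$. Only the cell $s$ contributes to $\F(v_h)$, so \eqref{eq:sandwich}, \eqref{eq:beta} and assumption 3 give
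\begin{equation}\label{eq:small}
\F(v_h)\leq2\,r_s^d\,dp^2(2C_Rr_s)^{2pd-2}+2\,\theta\Lambda C_\Gamma^2\,r_s^{d-2}(2C_Rr_s)^{2pd}=c_1\,r_s^{2pd+d-2}.
\end{equation}
The copy of $v_h$ on the cell $k$ is $m(\cdot-x')$, with $x'=\hat x+t$. Wherever $x'$ lies, some vertex of $B_k$ differs from it by at least $C_Rr_k$ in every coordinate. Hence \eqref{eq:sandwich} and \eqref{eq:remez} give
\begin{equation}\label{eq:large}
\F_k\big(m(\cdot-x')\big)\geq(1-\theta^{-1})\Lambda^{-1}\,r_k^d\,dp^2(C_Rr_k)^{2pd-2}=c_2\,r_k^{2pd+d-2}.
\end{equation}
The positive constants $c_1$ and $c_2$ are defined by these two equalities. Inserting \eqref{eq:small} and \eqref{eq:large} in \eqref{eq:copy}, and using $(r_k/r_s)^d=\eta_{\max}/\eta$, completes the proof of the following statement, with $c=c_2/c_1$.

\begin{theorem}
Consider the locally stabilized discretization of Section~\ref{sec:setting}, with a uniform mesh and a translation-invariant basis of degree $p$. Under assumptions 1--3,
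\begin{equation}\label{eq:result}
\kappa_2(\A)\geq c\left(\frac{\eta_{\max}}{\eta}\right)^{2p+1-2/d},
\end{equation}
where $c>0$ depends only on $p$, $d$, $\theta$, $C_R$ and $C_\Gamma$. In particular, \eqref{eq:main} holds if some cell is untrimmed. If only $\eta_{\max}\geq\eta_0>0$, it holds with the constant $c\,\eta_0^{2p+1-2/d}$.
\end{theorem}

Three observations relate this statement to the setting of \cite{dP17}:
\begin{itemize}
\item \emph{The largest cell:} An untrimmed cell exists as soon as $\Omega$ contains a ball of radius $h\sqrt d$. A lower bound on $\eta_{\max}$ is also implicit in \cite[Eq.~(3.20)]{dP17}, which states that $\sum_i\F_i^1(v_h)\geq Ch^{d-2}\|\y\|_2^2$ for some nonzero $v_h=\bPhi^T\y$. Indeed, for the bases considered there, $\sum_i\F_i^1(v_h)\leq C'\eta_{\max}h^{d-2}\|\y\|_2^2$ for all $v_h$.
\item \emph{Other local bases:} Without translation invariance, the local bases are related by $\bPhi_s(\cdot-t)=\mathbf{M}\bPhi_k$ for some matrix $\mathbf{M}$. Multiplying the copied coefficients by $\mathbf{M}^T$ proves \eqref{eq:result} with $c/\|\mathbf{M}\|_2^2$ in place of $c$. For B-splines with open uniform knot vectors, only finitely many matrices $\mathbf{M}$ occur for given $p$ and $d$, so the theorem holds for these as well.
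\item \emph{Other local penalties:} The proof uses only that $\beta_i\geq C_i$ on all cells, that $\beta_k\geq\theta C_k$, and that $\beta_s\leq C_\beta/r_s$ for some constant $C_\beta$, on which $c$ then depends. The second condition is void if the cell $k$ has no Dirichlet boundary.
\end{itemize}

\subsection{Analytical test cases: Cube with trimmed corner and square with pentagonal exclusion}\label{sec:examples}

Both examples use the integer mesh ($h=1$) and a parameter $0<\varepsilon<1$.

The first shows where the exponent comes from. Let $\Omega=(-2,\varepsilon)^d$, with Dirichlet conditions on the faces $x_j=-2$ only. The smallest trimmed cell is $(0,\varepsilon)^d$, so $\eta=\varepsilon^d$. The spline $v_h=\prod_j\max(x_j,0)^p$ belongs to each of the standard spaces named in Section~\ref{sec:setting}. With $I=\int_{(0,1)^d}|\nabla m|^2\,{\rm d}V$, homogeneity gives $\F(v_h)=\varepsilon^{2pd+d-2}I$. The copy of $v_h$ on $(-1,0)^d$ has energy $I$ on that cell. Thus \eqref{eq:copy} gives \eqref{eq:main} with $c=1$.

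The second shows that assumption 1 cannot be replaced by the face condition of \cite{dP17}. That condition requires that $\Omega$ meets at most one face in each pair of opposite faces of $\Omega_s$. Take uniform B-splines of degree $p$ and maximal smoothness on
\[
\Omega=(-1,2)^2\setminus\{x\in[0,1]^2:\ x_1+x_2\geq\varepsilon\},
\]
with Dirichlet conditions on the outer square and Neumann conditions on the exclusion. Eight cells are untrimmed, and the central cell is trimmed to a triangle with $\eta=\varepsilon^2/2$. The domain meets only the faces $x_1=0$ and $x_2=0$ of this cell, so the face condition holds. The other two assumptions of \cite{dP17} hold on all cells, with $C_R=1$ and $C_\Gamma=2$.

Every B-spline that is nonzero on the central cell is also nonzero on an untrimmed cell. The system matrix is therefore $\A_0+O(\varepsilon^2)$, where $\A_0$ is assembled on the eight untrimmed cells and does not depend on $\varepsilon$. If $\y^T\A_0\y=0$, then $\bPhi^T\y$ is constant on these cells by \eqref{eq:sandwich}. The penalty term forces the constant to be zero, and the local basis property then gives $\y=\mathbf{0}$. Hence $\A_0$ is positive definite, and $\kappa_2(\A)\to\kappa_2(\A_0)<\infty$ while $\eta\to0$.

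\section{Concluding remarks}\label{sec:conclusion}

Under assumptions 1--3, the condition number bound for locally stabilized finite cell systems on uniform meshes reduces to a comparison of one monomial on two cells. The energy of the monomial scales with the power $2pd+d-2$ of the length scale of a cell, and thus with the power $2p+1-2/d$ of its volume. Since the coefficients cancel, the same lower bound applies to every translation-invariant basis of a given space. This agrees with the similar condition numbers reported in \cite{dP17} for Lagrange and B-spline bases. It also shows that a change of basis has to break translation invariance if it is to remove the dependence on $\eta$.

We have not considered upper bounds on the condition number, or the separate estimate for global stabilization in the appendix of \cite{dP17}.

\appendix
\section{Existence of the cut-off monomial}\label{app:support}

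Suppose that $\bPhi$ is obtained by restricting a B-spline, Lagrange or spectral basis on the background mesh to $\Omega$. The background basis has the local basis property on every cell, and its span contains all $C^{p-1}$ tensor-product splines of degree $p$.

Let assumption 2 and the face condition hold. After a translation and reflections, $\Omega_s=(0,h)^d$ and $\Omega$ meets none of its closed faces $x_j=h$. Let $J$ be the set of $j$ for which $\Omega$ meets the closed face $x_j=0$, and put
\[
O=\{x:\ x_j>0\mbox{ for all }j\in J\}.
\]
Let $\omega$ be the smallest open box that covers the interiors of the supports of the basis functions that are nonzero on $\Omega_s$. We show that \emph{assumption 1 holds if $\Omega\cap O\cap\omega$ is connected}. This is automatic for convex $\Omega$.

By the choice of $J$, the set $\Omega\cap O\cap\omega$ does not meet $\partial\Omega_s$. It is connected and contains $\Omega_s\tr$, so it equals $\Omega_s\tr$.

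For each $j\in J$, the cube $B_s\supset\overline{\Omega_s\tr}$ contains a point with $x_j=0$. Being a product of intervals, it contains a point $\hat x$ with $\hat x_j=0$ for all $j\in J$. The function that equals $m(x-\hat x)$ in $O$ and zero elsewhere is a $C^{p-1}$ tensor-product spline, so it can be expanded in the background basis. It vanishes on the cells outside $O$. By the local basis property, so does every basis function that occurs with a nonzero coefficient.

Now discard the terms of the expansion that vanish on $\Omega_s$. The remaining sum equals $m(x-\hat x)$ on $\Omega_s$ and vanishes outside $O\cap\omega$. Its restriction to $\Omega$ is the function required in assumption 1.

\end{document}
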